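# MESH-INDEPENDENT SEMI-LOCAL CONVERGENCE OF THE NEWTON-HSS METHOD WITH ANY NUMBER OF INNER STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-HSS method for nonlinear systems whose Jacobian is positive definite at the initial point. We impose the center Lipschitz condition only at that point, and measure it in the energy norm of the Hermitian part. The method then converges for every sequence of inner iteration numbers, under an explicit criterion that contains no forcing term. If the shift is at least the usual optimal one, the criterion also involves neither the largest eigenvalue of the Hermitian part nor the size of the skew-Hermitian part. For real systems, no higher power of the Hermitian part can replace the energy norm. Under a two-point condition with nondecreasing average, and when a resolution parameter is small, the criterion relaxes to a sharp one of Kantorovich type. For convection-diffusion equations with power nonlinearities (at most cubic in three dimensions) and shifts of order at least $1/h$, we obtain criteria independent of the mesh size $h$, even with one inner step.

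*Key words and phrases.* Nonlinear equations, Newton-HSS method, Newton-Kantorovich theorem, center Lipschitz condition, mesh independence.

## 1. Introduction

Consider the system
$$F(x)=0,\tag{1}$$
where $F:\mathbb D\subset\mathbb K^n\to\mathbb K^n$ is continuously differentiable, $\mathbb D$ is open, and $\mathbb K=\mathbb R$ or $\mathbb C$. Each step of Newton's method requires a solution of
$$F'(x_k)d=-F(x_k).\tag{2}$$
When the Jacobian is non-Hermitian and positive definite, (2) can be treated by the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [4]. The resulting Newton-HSS method is due to Bai and Guo [5]. It is usually analyzed under the residual test
$$\|F(x_k)+F'(x_k)(x_{k+1}-x_k)\|\le\eta\|F(x_k)\|,\qquad 0\le\eta<1,\tag{3}$$
where $\|\cdot\|$ is the Euclidean norm.

Local theorems, such as those of [5], start from a known solution. Semi-local theorems use data around $x_0$ instead. For Newton-HSS, Guo and Duff [9] gave such a theorem, which was corrected in [2]; variants of the method are treated in [3, 6]. Zhong, Chen and Guo [14] worked with the center Lipschitz condition of Wang [13]. We state that condition for a general norm.

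**Definition 1.1.** Let $\|\cdot\|_X$ be a norm on $\mathbb K^n$, let $\mathbb B(r)=\{x:\|x-x_0\|_X<r\}$, and let $L\ge0$ be integrable on $[0,r]$. A matrix function $G$ satisfies the *two-point center Lipschitz condition with the $L$-average* if
$$\|(G(x)-G(x'))v\|\le\|v\|_X\int_{\|x'-x_0\|_X}^{\|x'-x_0\|_X+\|x-x'\|_X}L(u)\,du$$
for all $v$, whenever $\|x'-x_0\|_X+\|x-x'\|_X<r$. It satisfies the *one-point* condition if this is required only for $x'=x_0$.

Put $\omega(t)=\int_0^tL$ and $\Omega(t)=\int_0^t\omega$. Theorem 3.4 of [14] assumes the two-point condition in the Euclidean norm. With $\|F'(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$, its criterion amounts to
$$2\gamma\delta+(1+\eta)\gamma\Omega(r)\le(1-\eta)r.\tag{4}$$
It also requires (3), an HSS iteration matrix of norm less than one, and a lower bound on the number of inner steps.

This leaves two difficulties. First, the required number of inner steps is large: it ranges from 2347 to 79278 in the tables of [14]. Second, the Euclidean Lipschitz function of a discretized differential equation can blow up under mesh refinement, so that (4) fails for fixed data on fine grids (Example 4.1).

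For general inexact Newton methods, see Shen and Li [12] and Ferreira and Svaiter [8]. Under a two-point condition with nondecreasing $L$, Theorem 2.1 of [8] replaces $2\gamma\delta$ in (4) by $(1+\eta)\gamma\delta$. Applied in the norm $\|F'(x_0)\cdot\|$, it can give mesh-independent criteria for a fixed $\eta$, in line with the mesh independence theory of Newton's method [1, 7]. Its admissible residual still tends to zero as $\eta\to1$. That is the relevant limit when a few HSS steps are applied to an ill-conditioned system.

We remove both difficulties together. Let $\lambda$ be the smallest eigenvalue of the Hermitian part of $F'(x_0)$, and let the shift be at least the optimal one of [4].

- Under the one-point condition in the energy norm, the inequalities $\omega(r)\le\lambda/8$ and $\delta\le\lambda r/4$ give convergence for any numbers of inner steps, without (3). This is Theorem 3.4(i). Part (ii) recovers the theorem of [14].
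- Under the two-point condition with nondecreasing $L$, the sharp criterion $\delta<\lambda r-\Omega(r)$ suffices once a resolution parameter $\nu$ is small. This is Theorem 3.5.

The main idea is to split an HSS step into two parts. One has energy norm controlled by the decrease of a weighted residual. The other is small in the Euclidean norm, and its nonlinear effect is absorbed, by duality, in the dissipation of the last inner step. The contraction and energy identity behind this are the classical ones for Peaceman–Rachford splittings [4, 11]. Energy norms in Newton theory are treated in [7], and one-point conditions in [10].

Section 2 recalls the method. Section 3 contains the lemmas, the convergence theorems and their sharpness. Section 4 treats convection-diffusion equations, and Section 5 concludes.

## 2. Newton-HSS iteration

Write
$$H(x)=\tfrac12\big(F'(x)+F'(x)^*\big),\qquad S(x)=\tfrac12\big(F'(x)-F'(x)^*\big).$$

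**Algorithm 2.1 (Newton-HSS).** Choose $x_0$, a shift $\alpha>0$ and integers $l_k\ge1$. For $k=0,1,\dots$:

1. Set $d_0=0$.
2. For $j=0,\dots,l_k-1$, solve
$$\begin{aligned}(\alpha I+H(x_k))d_{j+1/2}&=(\alpha I-S(x_k))d_j-F(x_k),\\(\alpha I+S(x_k))d_{j+1}&=(\alpha I-H(x_k))d_{j+1/2}-F(x_k).\end{aligned}\tag{5}$$
3. Set $x_{k+1}=x_k+d_{l_k}$.

The numbers $l_k$ may be prescribed or chosen during the run. We impose (3) only where we say so. For a Hermitian positive definite matrix $G$, we write $\|v\|_G=(v^*Gv)^{1/2}$.

## 3. Semi-local convergence theorems under the center Lipschitz condition in the energy norm

**Assumption 3.1.** The matrix $H_0=H(x_0)$ is positive definite. A number $\lambda$ and a norm $\|\cdot\|_X$ are chosen with
$$0<\lambda\le\min\Big\{\lambda_{\min}(H_0),\frac{\alpha^2}{\lambda_{\max}(H_0)}\Big\},\qquad \|v\|\le\|v\|_X\le\lambda^{-1/2}\|v\|_{H_0}.\tag{6}$$
Moreover $\mathbb B(r)\subset\mathbb D$, and the following hold.

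**(A1)** $\|F(x_0)\|\le\delta$, and $\|F'(x_0)^{-1}y\|_X\le\gamma\|y\|$ for all $y$.

**(A2)** $H$ and $S$ satisfy the one-point condition on $\mathbb B(r)$ with averages $L_h$ and $L_s$.

We put $L=L_h+L_s$, define $\omega,\Omega$ as above, and set
$$\nu=\frac\lambda\alpha\max_{v\ne0}\frac{\|v\|_X}{\|v\|}.$$
By (6), $\lambda/\alpha\le\nu\le1$.

**Remark 1.** Every $\alpha>0$ is allowed. If $\alpha$ is at least the optimal shift $\sqrt{\lambda_{\min}(H_0)\lambda_{\max}(H_0)}$ of [4], we may take $\lambda=\lambda_{\min}(H_0)$. The value $\gamma=1/\lambda$ is always admissible. Condition (A2) weakens as $\|\cdot\|_X$ grows. In particular, the Euclidean condition of [14] implies (A2), with the same $L$, for every norm in (6).

Dividing $F$ and $\alpha$ by $\lambda$ does not change the iterates. **In the lemmas and proofs of this section we therefore take $\lambda=1$.** For a matrix $K$ define
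$$[K]=\max_{v\neq0}\frac{\max\{\|Kv\|,\|K^*v\|\}}{\|v\|_X}.$$
Since $H$ is Hermitian and $S$ is skew-Hermitian, (A2) bounds their increments in this norm. For $0<\mu\le1$, let $\mathbb B_\mu$ be the convex set of all $z\in\mathbb B(r)$ with $\omega(\|z-x_0\|_X)\le1-\mu$.

**Lemma 3.1.** *Let $z\in\mathbb B_\mu$ and $G=H(z)$.*

*(i) We have $\mu H_0\preceq G\preceq(2-\mu)H_0$. The spectrum of $G$ lies in $[\mu,\alpha^2/\mu]$, and $\|v\|_X\le\mu^{-1/2}\|v\|_G$.*

*(ii) If $[K]\le\varepsilon\mu$, then*
$$\|Kv\|\le\varepsilon\sqrt\mu\,\|v\|_G,\qquad\|Kv\|_{G^{-1}}\le\varepsilon\sqrt\mu\,\|v\|.\tag{7}$$

*(iii) For $z'\in\mathbb B_\mu$, we have $\mu\|z-z'\|_X\le\|F(z)-F(z')\|_{H_0^{-1}}$.*

*Proof.* By (A2) and (6),
$$|v^*(G-H_0)v|\le(1-\mu)\|v\|\|v\|_X\le(1-\mu)\|v\|_{H_0}^2.$$
Together with $I\preceq H_0\preceq\alpha^2I$ and $2-\mu\le1/\mu$, this gives (i). The first inequality in (7) follows from (i), and the second is the dual of the first applied to $K^*$. Integrating along the segment gives $\operatorname{Re}(z-z')^*(F(z)-F(z'))\ge\mu\|z-z'\|_{H_0}^2$, which implies (iii). ∎

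**Lemma 3.2.** *Let $x\in\mathbb B_\mu$ and $H=H(x)$. Let $d_j$ be generated by (5) at $x$, and put*
$$y_j=(\alpha I+H)^{-1}\big(F(x)+F'(x)d_j\big).$$
*Fix $l\ge1$, and let $a=\|y_0\|$, $b=\|y_l\|$ and $\sigma=(\alpha-\mu)/(\alpha+\mu)$. Then:*

*(i) $b\le\sigma^la$ and $a+b\le(\alpha/\mu)(a-b)$;*

*(ii) $d_l=m+y_l-y_0$, where $\|m\|_H\le\alpha(a-b)/\sqrt\mu$;*

*(iii) $\|(\alpha I+H)^{-1}y_l\|_H^2\le(a^2-b^2)/(4\alpha)$;*

*(iv) $\|F(x)+F'(x)d_j\|_{H^{-1}}\le(\alpha+\mu)\|y_j\|/\sqrt\mu$ for all $j\geq 0$.*

*Proof.* Put $S=S(x)$ and
$$v_j=(\alpha I+S)^{-1}(\alpha I-S)y_j,\qquad u_j=(\alpha I+H)^{-1}v_j.$$
Substitution in (5) gives
$$d_{j+1/2}=d_j-y_j,\qquad d_{j+1}=d_{j+1/2}-v_j,\qquad y_{j+1}=(\alpha I-H)u_j.$$
The Cayley transform of $S$ is unitary, so $\|v_j\|=\|y_j\|$. Hence
$$v_j+y_{j+1}=2\alpha u_j,\qquad\|y_j\|^2-\|y_{j+1}\|^2=4\alpha\|u_j\|_H^2.\tag{8}$$

For $t\in[\mu,\alpha^2/\mu]$ we have
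$$\frac{|\alpha-t|}{\alpha+t}\le\sigma,\qquad\frac{\alpha+t}{\sqrt t}\le\frac{\alpha+\mu}{\sqrt\mu}.$$
The first bound gives $\|y_{j+1}\|\le\sigma\|y_j\|$, and therefore (i). The second gives (iv).

By (8), $d_l=-\sum_{j<l}(y_j+v_j)=m+y_l-y_0$ with $m=-2\alpha\sum_{j<l}u_j$. Also
$$\|2\alpha u_j\|_H^2=\alpha\big(\|y_j\|^2-\|y_{j+1}\|^2\big)\le\frac{\alpha^2}\mu\big(\|y_j\|-\|y_{j+1}\|\big)^2.$$
Taking square roots and summing proves (ii).

Finally, $\|(\alpha I+H)^{-1}y_l\|_H\le\|u_{l-1}\|_H$, so (iii) follows from (8). ∎

The next lemma estimates a full nonlinear step.

**Lemma 3.3.** *In the setting of Lemma 3.2, suppose that $x_+=x+d_l\in\mathbb B_\mu$. Suppose that the diameters in the norm $[\,\cdot\,]$ of the values of $H(\cdot)$ and of $S(\cdot)$ on the segment from $x$ to $x_+$ have sum at most $\varepsilon\mu$. Put*
$$E=\int_0^1F'(x+\tau d_l)\,d\tau-F'(x),\qquad y_+=(\alpha I+H(x_+))^{-1}F(x_+),\qquad c=\varepsilon+\tfrac34\varepsilon^2.$$
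*Then*
$$\|y_+\|\le b+\alpha^{-1}\|Em\|+e,\tag{9}$$
*where $e\le\varepsilon a\sqrt{\mu/\alpha}$, and also $e\le\sqrt c\,(a-b)$ if $c\le1$. Moreover,*
$$\|y_+-y_l\|_X\le\nu\|Em\|+\varepsilon(a+b).\tag{10}$$

*Proof.* Write $H_+=H(x_+)$, $K=H_+-H$, $R=(\alpha I+H_+)^{-1}$ and $D=\sqrt{a^2-b^2}$. Since $F(x_+)=(\alpha I+H)y_l+Ed_l$, Lemma 3.2(ii) gives
$$y_+=y_l+REm+Rg,\qquad g=(E-K)y_l-Ey_0.$$

The Hermitian part of $E-K$ is the mean of $H(\cdot)-H_+$ over the segment, and its skew-Hermitian part is the mean of $S(\cdot)-S(x)$. Thus $[E]$, $[K]$ and $[E-K]$ are all at most $\varepsilon\mu$. By (7) and Lemma 3.2(i), for both $G=H$ and $G=H_+$,
$$\|g\|_{G^{-1}}\le\varepsilon\sqrt\mu\,(a+b)\le\varepsilon\sqrt\alpha\,D.\tag{11}$$
As $\sqrt t/(\alpha+t)\le1/(2\sqrt\alpha)$ for $t>0$, it follows that
$$\|Rg\|\le\min\big\{\varepsilon a\sqrt{\mu/\alpha},\ \varepsilon D/2\big\}.$$
Define $e=\|y_l+Rg\|-b$. Then (9) and the first bound on $e$ hold.

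For the second bound, let $w=(\alpha I+H)^{-1}y_l$. Then $Ry_l=w-RKw$, and $\|w\|_H\le D/(2\sqrt\alpha)$ by Lemma 3.2(iii). Using (7), (11) and $\mu\le\alpha$, we obtain
$$|y_l^*Rg|\le|w^*g|+\|Kw\|\|Rg\|\le\tfrac12\varepsilon D^2+\tfrac14\varepsilon^2D^2.$$
Consequently $\|y_l+Rg\|^2\le b^2+cD^2$. If $c\le1$, the right side is at most $\big(b+\sqrt c\,(a-b)\big)^2$, as required.

Finally, $\|REm\|_X\le\nu\alpha\|REm\|\le\nu\|Em\|$, and
$$\|Rg\|_X\le\mu^{-1/2}\|Rg\|_{H_+}\le\mu^{-1/2}\|g\|_{H_+^{-1}}\le\varepsilon(a+b).$$
This proves (10). ∎

We can now give the semi-local convergence theorem.

**Theorem 3.4.** *Let Assumption 3.1 hold.*

*(i) Suppose that*
$$\omega(r)\le\lambda/8,\qquad\delta\le\lambda r/4.\tag{12}$$
*Then, for every sequence $l_k\ge1$, Algorithm 2.1 is well defined and converges to the unique zero $x_*$ of $F$ in $\mathbb B(r)$. With $\sigma=(8\alpha-7\lambda)/(8\alpha+7\lambda)$,*
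$$\|x_k-x_*\|_X\le\frac{4\delta}{3\lambda}\prod_{i<k}\Big(1-\frac{1-\sigma^{l_i}}8\Big).\tag{13}$$

*(ii) Suppose instead that $L$ is nondecreasing and (4) holds. Then every sequence of iterates whose steps satisfy (3) stays in $\mathbb B(r)$ and converges to a zero of $F$.*

*Proof.* (i) Take $\mu=7/8$, so that $\mathbb B_\mu=\mathbb B(r)$. Let $a_k=\|(\alpha I+H(x_k))^{-1}F(x_k)\|$, and note that $a_0\le\delta/(\alpha+1)$. We show by induction that
$$\|x_k-x_0\|_X\le6r/7,\qquad a_k\le a_0.$$

Assume this for $k$. Write $A=F'(x_k)$ and $G=H(x_k)$, and let $\bar A$ be the mean of $F'$ on the segment from $x_0$ to $x_k$. Then $[A-\bar A]\le1/4$ and
$$A(x_{k+1}-x_0)=\big(F(x_k)+Ad_{l_k}\big)-F(x_0)+(A-\bar A)(x_k-x_0).$$
By Lemma 3.2(i), (iv) and (7), the three terms on the right have $G^{-1}$-norms at most $\delta/\sqrt\mu$, $\delta/\sqrt\mu$ and $r/(4\sqrt\mu)$. Also $\|v\|_G^2=\operatorname{Re}v^*Av$ implies $\|v\|_G\le\|Av\|_{G^{-1}}$. Hence
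$$\mu\|x_{k+1}-x_0\|_X\le2\delta+r/4\le3r/4,$$
which is the required bound on $x_{k+1}$.

Lemma 3.3 now applies with $\varepsilon=2/7$ and $c=17/49$. By (7) and Lemma 3.2(ii), $\|Em\|\le\varepsilon\alpha(a_k-b)$. Since $(2+\sqrt{17})/7<7/8$, inequality (9) yields
$$a_{k+1}\le b+\tfrac78(a_k-b)\le\Big(1-\frac{1-\sigma^{l_k}}8\Big)a_k.$$
This closes the induction and shows that $a_k\to0$.

By Lemmas 3.1(i) and 3.2(iv),
$$\|F(x_k)\|_{H_0^{-1}}\le\sqrt{9/7}\,(\alpha+\mu)a_k.$$
Lemma 3.1(iii) now gives convergence and uniqueness. It also gives (13), because $\frac87\sqrt{9/7}<\frac43$.

(ii) Put $\beta=\gamma\delta$, $w=\gamma\omega$, $W=\gamma\Omega$, $\eta_\pm=1\pm\eta$ and $w_0=\eta_-/(3+\eta)$. We first select a smaller ball.

Let $s$ be the largest number in $(0,r]$ with $w(s)\le w_0$, and let $Y=s-W(s)$. Convexity of $w$ gives $W(s)\le s/6$. Criterion (4) reads $2\beta\le\int_0^r(\eta_--\eta_+w)$. The integral over $[0,s]$ is at most $\eta_-Y$. If $s<r$, then $w(u)\ge w_0u/s$ for $u\ge s$, so the integral over $[s,r]$ is at most
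$$\frac{s(\eta_--\eta_+w_0)^2}{2\eta_+w_0}=\frac{2sw_0}{\eta_+}\le\frac45\eta_-Y.$$
Thus $\eta_+\beta\le\frac9{10}(1-\eta^2)Y<s$. By convexity again,
$$W(\eta_+\beta)\le\Big(\frac{9Y}{10s}\Big)^2W(s)\le\frac{81}{100}\cdot\frac5{36}Y=\frac9{80}Y.$$
With $\delta_1=\eta\beta+W(\eta_+\beta)$, we obtain
$$\beta+\tfrac12\eta_+\delta_1\le\Big(\tfrac9{10}(1-\eta^2)+\tfrac9{160}\eta_+\Big)Y<Y.$$
After decreasing $s$ slightly, we therefore have
$$\eta_+\beta<s<r,\qquad w(s)<w_0,\qquad\beta+\tfrac12\eta_+\delta_1<s-W(s).$$

Now introduce $z=\gamma F'(x_0)(x-x_0)$ and $f(z)=\gamma F(x)$. Then $\|x-x_0\|_X\le\|z\|$ and $\|I-f'(z)\|\le w(\|z\|)$, and (3) is unchanged. The first step gives $\|z_1\|\le\eta_+\beta$ and $\|f(z_1)\|\le\delta_1$.

Suppose that $\|z_k\|<s$ and $\|f(z_k)\|\le\delta_1$. The step $p=z_{k+1}-z_k$ satisfies $w(s)\|p\|\le q\|f(z_k)\|$, where
$$q=\frac{\eta_+w(s)}{1-w(s)}<\frac{\eta_-}2.$$
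From the identity
$$z_{k+1}=\big(z_k-f(z_k)\big)+(I-f'(z_k))p+\big(f(z_k)+f'(z_k)p\big)$$
we get $\|z_{k+1}\|\le\beta+W(s)+(q+\eta)\delta_1<s$. Hence $\|f(z_{k+1})\|\le(\eta+2q)\|f(z_k)\|$ with $\eta+2q<1$. The residuals and the steps decay geometrically, which proves (ii). ∎

**Remark 2.** With $\|\cdot\|_X=\|\cdot\|$, part (ii) contains Theorem 3.4 of [14] when $L$ is nondecreasing. Here $r$ is the radius $r_1$ of that paper, on which its proof uses the Lipschitz condition.

For $\mathbb K=\mathbb C$, the setting of [14], monotonicity of $L$ is no restriction. The proof of (ii) needs only a convex majorant of
$$M(t)=\max_{\|x-x_0\|\le t}\|F'(x)-F'(x_0)\|.$$
Since $F'$ is holomorphic, $M(t)/t$ is nondecreasing by the Schwarz lemma, and $\log M$ is convex in $\log t$ by the three circles theorem. So $M$ itself is convex.

**Remark 3.** If $l_i\le\alpha/\lambda$ for all $i$, the product in (13) is at most $\exp\big(-\frac{\lambda}{10\alpha}\sum_{i<k}l_i\big)$. At the optimal shift, the total number of inner steps per digit is thus $O(\sqrt{\operatorname{cond}H_0})$, the same order as the bound of [4] for a linear system.

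For constant $L$, criterion (12) becomes $L\delta/\lambda^2\le1/32$. The next theorem raises this constant to Kantorovich's $1/2$ when $\nu$ is small.

**Theorem 3.5.** *Let Assumption 3.1 hold, with the two-point condition in (A2) and with $L$ nondecreasing. Suppose that*
$$\delta<\lambda r-\Omega(r).\tag{14}$$
*There is $\nu_0>0$, depending only on $L/\lambda$, $\delta/\lambda$ and $r$, with the following property. If $\nu\le\nu_0$, then for every sequence $l_k\ge1$, Algorithm 2.1 is well defined and converges to a zero of $F$ in $\mathbb B(r)$.*

*Proof.* Let $\mu(t)=1-\omega(t)$. By (14), we can choose $r'<r$ and $\chi\in(0,1)$ such that $\mu(r')>0$ and $\delta<\psi(0)$, where
$$\psi(t)=(1-\chi)\int_t^{r'}\mu(u)\,du.$$
Put $\zeta=\chi\mu(r')/2$. Below, $C$ denotes constants depending only on $L,\delta,r$ and these choices, and $\nu$ is small in terms of the same data.

At step $k$, let $a_k,b_k,m,y_0,y_l$ be as in Lemma 3.2, and let $\hat x_k=x_k-y_0$ be the first half-step iterate. Define
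$$t_0=2\nu r,\qquad\Delta_k=\frac{\alpha(a_k-b_k)}{\mu(t_k)},\qquad t_{k+1}=t_k+(1+\zeta)\Delta_k.$$
We prove by induction that
$$t_k\le r',\qquad\|\hat x_k-x_0\|_X\le t_k-\nu r,\qquad\alpha a_k\le\psi(t_k).\tag{15}$$
For $k=0$ this follows from $\alpha a_0\le\delta<\psi(0)\le r$. Assume it for $k$, and omit that index.

Since $\alpha a\le r$, both $\|y_0\|_X$ and $\|y_l\|_X$ are at most $\nu r$. In particular $\|x-x_0\|_X\le t$. Lemma 3.2, with $\mu(t)$ in place of $\mu$, gives
$$\|m\|_X\le\Delta,\qquad a+b\le\Delta.$$
Also $\Delta\le\psi(t)/\mu(t)\le(1-\chi)(r'-t)$, so $t_{k+1}\le r'$. From $x_{k+1}=\hat x_k+m+y_l$ we get
$$\|x_{k+1}-x_0\|_X\le t+\Delta\le r',\qquad\|d_l\|_X\le\Delta+2\nu r.$$

For small $\nu$ we have $t+\|d_l\|_X\le(r+r')/2$, and $L$ is bounded up to that radius. Hence Lemma 3.3 applies with $\mu=\mu(r')$ and $\varepsilon\le C(\Delta+\nu)$. Because $L$ is nondecreasing, the two-point condition also gives
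$$\|Em\|\le\int_t^{t+\Delta}\big(\omega(u)-\omega(t)\big)\,du+C\nu\Delta.\tag{16}$$

We have $a+b\le\min\{\Delta,2\nu r\}$, since $1/\alpha\le\nu$. So (10) implies
$$\|y_+-y_l\|_X\le C\nu\Delta\le\zeta\Delta.$$
As $\hat x_{k+1}=\hat x_k+m+y_l-y_+$, the second inequality in (15) follows for $k+1$.

Next consider the term $e$ in (9).

- If $\Delta\le\nu^{1/3}$, then $c\le C\nu^{1/3}\le1$, and $\alpha e\le\sqrt c\,\Delta\le C\nu^{1/6}\Delta$.
- If $\Delta>\nu^{1/3}$, then $\alpha e\le\varepsilon r/\sqrt\alpha\le C\sqrt\nu\le C\nu^{1/6}\Delta$.

In both cases, (9), (16) and $\alpha b=\alpha a-\mu(t)\Delta$ give
$$\alpha a_{k+1}\le\psi(t)-\int_t^{t+\Delta}\mu(u)\,du+C\nu^{1/6}\Delta.$$
On the other hand,
$$\psi(t_{k+1})\ge\psi(t)-(1-\chi)\int_t^{t+\Delta}\mu(u)\,du-\zeta\Delta.$$
Since $\chi\int_t^{t+\Delta}\mu\ge2\zeta\Delta$, the last inequality in (15) follows once $C\nu^{1/6}\le\zeta$.

Finally, $\sum_ka_k\le\sum_k\Delta_k\le r'$, so $F(x_k)\to0$. By Lemma 3.1(iii), the iterates converge to a zero. ∎

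**Remark 4 (the criterion is sharp).** The real function $F(x)=\lambda x-\delta-\Omega(|x|)$, with $x_0=0$, satisfies the two-point condition for any nondecreasing $L$. Here $\nu=\lambda/\alpha$ is as small as we wish. If $\delta>\max_{t\le r}(\lambda t-\Omega(t))$, there is no zero in $[-r,r]$.

**Remark 5 (the energy norm is the limit).** Let $0<\alpha\le\Lambda$, $\lambda=\alpha^2/\Lambda$, $\delta>0$ and $\xi=2\delta/(\alpha+\Lambda)$. Define $F:\mathbb R\to\mathbb R$ by $F(0)=-\delta$ and
$$F'(x)=\Lambda+6\alpha\max\Big\{0,\frac x\xi\Big(1-\frac x\xi\Big)\Big\}.$$
Then $F(\xi)=\delta$ and $F'(0)=F'(\xi)=\Lambda$. With $l_k=1$, the method is $x\mapsto x-2F(x)/(\alpha+F'(x))$, and it cycles between $0$ and $\xi$.

In the norm $\|v\|_X=\|(H_0/\lambda)^\theta v\|$, condition (A2) holds for every $r$ with
$$\omega(t)=\tfrac32\lambda\,(\lambda/\Lambda)^{\theta-1/2}\min\{1,4t/\|\xi\|_X\}.$$
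For $\theta=1/2$, this shows that $1/8$ in (12) cannot be raised to $3/2$. For $\theta>1/2$, letting $\Lambda/\lambda\to\infty$ shows that no positive constants in (12) would make Theorem 3.4(i) true. Appending the independent equation $\lambda x_2=0$ makes $\alpha$ exactly the optimal shift.

## 4. Application

Consider
$$-\Delta u+q\cdot\nabla u+u^p=f\ \text{ in }(0,1)^N,\qquad u=0\ \text{ on the boundary},\tag{17}$$
where $q\in\mathbb R^N$. We take $N=2$ and any integer $p\ge2$, or $N=3$ and $p\in\{2,3\}$. Centered differences on a uniform grid of width $h\le1/2$ give the real system
$$F(x)=-\Delta_hx+S_hx+x^p-f_h,$$
with $S_h$ skew-symmetric and powers taken entrywise. For $N=2$, the Jacobian is that of the test problem in [14], up to a factor $h^2$ which only rescales $\alpha$.

We use the norms $\|v\|_s=(h^N\sum_i|v_i|^s)^{1/s}$ and take $\|\cdot\|=\|\cdot\|_2$. A constant factor in the inner product does not affect Section 3.

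**Corollary 1.** *Fix $M\ge0$ and $c_0>0$. There is $\delta_*>0$, depending only on $N,p,M,c_0$, with the following property. If $0\le x_0\le M$ entrywise and $\|F(x_0)\|_2\le\delta_*$, then Algorithm 2.1 converges to a zero of $F$ for every $h$, every $q$, every $\alpha\ge c_0/h$ and every sequence $l_k\ge1$.*

*Proof.* The spectrum of $H_0=-\Delta_h+p\operatorname{diag}(x_0^{p-1})$ lies in $[4N,(4N+pM^{p-1})/h^2]$. We may therefore take
$$\lambda=\min\{4N,\ c_0^2/(4N+pM^{p-1})\}.$$
The Sobolev embedding $H_0^1\subset L^{2p}$, applied to the piecewise multilinear interpolant of $v$, gives a constant $B$, independent of $h$, such that
$$\|v\|_{2p}\le B\lambda^{-1/2}\|v\|_{-\Delta_h}\le B\lambda^{-1/2}\|v\|_{H_0}.$$
Thus $\|v\|_X=\max\{\|v\|_2,\|v\|_{2p}/B\}$ satisfies (6).

The binomial formula and Hölder's inequality give
$$\|(x^{p-1}-(x')^{p-1})v\|_2\le\big((\|x'\|_{2p}+\|x-x'\|_{2p})^{p-1}-\|x'\|_{2p}^{p-1}\big)\|v\|_{2p}.$$
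So the two-point condition holds with $L_s=0$ and
$$\omega(t)=pB\big((M+Bt)^{p-1}-M^{p-1}\big).$$
Choose $r$ with $\omega(r)=\lambda/8$, put $\delta_*=\lambda r/4$, and apply Theorem 3.4(i). ∎

Since $\|v\|_{2p}\le h^{-N(p-1)/(2p)}\|v\|_2$, we have $\nu=O(h^{1-N(p-1)/(2p)})$. This tends to zero unless $N=p=3$. In all the other cases, Theorem 3.5 allows any fixed $\delta<\max_t(\lambda t-\Omega(t))$ on all sufficiently fine grids.

**Example 4.1.** Let $N=2$, $p=3$ and $x_0=0$, and let $\alpha$ be at least the optimal shift. Since $\lambda_{\min}(-\Delta_h)\ge16$, we may take $\lambda=16$.

Let $D_1,D_2$ be the forward differences. Summation along grid lines gives $\|w\|_2^2\le\frac14\|D_1w\|_1\|D_2w\|_1$. Taking $w=v^2$ and $w=|v|^3$ yields
$$\|v\|_4^4\le\tfrac12\|v\|_2^2\|v\|_{H_0}^2,\qquad\|v\|_6^6\le\tfrac98\|v\|_4^4\|v\|_{H_0}^2\le\tfrac9{256}\|v\|_{H_0}^6.$$
Hence $B^3=12$ is admissible, and $\omega(t)=36t^2$. For every $q$ and any numbers of inner steps, the method therefore converges

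- on every grid, if $\|f_h\|_2\le2\sqrt2/3\approx0.94$;
- on every sufficiently fine grid, if $\|f_h\|_2\le\delta$ for a fixed $\delta<64/9\approx7.1$.

Now compare this with (4) in the Euclidean norm. Testing with vectors supported at one node shows that $\omega(t)\ge3t^2/h^2$. Then (4) implies $2\gamma\delta\le r-\gamma r^3/h^2$, and so $\delta\le h/(2\gamma^{3/2})$. Testing with the lowest eigenvector of $-\Delta_h$ gives $\gamma\ge(2\pi^2+\sqrt2\,\pi|q|)^{-1}$. For fixed $q$, the criterion of [14] thus requires $\|f_h\|_2=O(h)$, however many inner steps are taken.

## 5. Conclusion

Under a one-point center Lipschitz condition in the energy norm and the criterion (12), the Newton-HSS method converges with any numbers of inner steps. For problem (17) with $\alpha\ge c_0/h$, the resulting criterion is independent of the mesh and of the convection. Under the two-point condition with nondecreasing $L$, the sharp criterion is reached as $\nu\to0$.

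We do not claim that the constants in (12) are optimal. Also, the results for arbitrary $l_k$ use $1/\lambda$, which may exceed $\gamma$ when convection is strong; Theorem 3.4(ii) retains $\gamma$ but requires the residual test.
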